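# Root-exponential uncertainty margins of contraction-based tube MPC on integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polynomial factors, how much uncertainty the robust adaptive model predictive control (MPC) scheme of Sasfi, Zeilinger and Köhler can handle on a chain of $n$ integrators. The control contraction metric (CCM), the feedback and the box constraints may all be chosen optimally. We study two cases: one unknown parameter that perturbs every second gain with alternating signs, and a disturbance at each integrator that is bounded relative to the range of that integrator's input. In both cases, the largest admissible relative uncertainty is $\exp(-\frac\pi2\sqrt n+O(\ln n))$, although the plant tolerates every level below one in a suitable box. For the parameter, the loss is caused by Lipschitz constants that can be dropped from the tube dynamics. For the disturbances, it persists for arbitrary Lyapunov functions and nonlinear feedbacks, as long as a single tube scaling obeys linear dynamics. Invariant ellipsoids under linear feedback, which govern energy-based CCM tubes, have the disturbance margin $\exp(-\frac\pi2\sqrt{n/2}+O(\ln n))$.

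## 1 Introduction

Tube-based MPC keeps an uncertain system safe by enclosing its trajectories in a set around a nominal prediction. Sasfi, Zeilinger and Köhler [1] describe this set by a CCM [2] and one scalar differential equation. Their scheme applies to a wide class of nonlinear systems. However, their quadrotor example uses a mass uncertainty of 1%, and they note that much larger uncertainty would cause feasibility problems. In this paper, we ask how much can be gained by a better offline design, and which losses are built into the tube.

#### Scalar tube dynamics in robust MPC

A common construction bounds the distance to the nominal trajectory by the solution of $\dot\delta=-\rho\delta+w$, where $\rho$ is a contraction rate and $w$ bounds the model mismatch [3,4]. For parametric uncertainty, a Lipschitz constant is subtracted from $\rho$ [1,5].

Robust CCMs propagate the squared distance, or energy, instead. Zhao et al. [6] prove under mild assumptions that this improves on the tubes of [3]. De Jong and Lazar [7] show in discrete time that energy propagation never gives a larger worst-case tube than distance propagation. These results compare two certificates. They do not bound what the best metric can achieve.

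#### Fundamental limits

Ellipsoidal bounds on the peak-to-peak gain [8] can be arbitrarily conservative for a given linear system [9]. We need a bound that survives optimization over the feedback and the constraints. It follows from a conservation law in the spirit of Bode's integrals [10].

Obtaining a root-exponential rate from such an integral goes back to Newman's work on rational approximation [11]. The tapered pole distribution in our matching design comes from the same field [12]. To our knowledge, the resulting limits for tubes are new.

#### Contribution

First, we give an integrator chain with a single uncertain parameter on which the scheme of [1] has the margin $e^{-\frac\pi2\sqrt n}$, up to polynomial factors. Above this margin, the MPC problem is infeasible from every nonzero initial state, for every CCM and every box. The limit disappears when the Lipschitz constants are dropped, which the assumptions of [1] permit.

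Second, we show that for additive disturbances no such simple repair exists. The table gives the largest disturbance level for the best box. The exponentials hold up to polynomial factors.

| Tube shape and feedback | Linear scaling dynamics | Exact invariance |
|---|---|---|
| Ellipsoid, linear feedback | $e^{-\frac\pi2\sqrt n}$ | $e^{-\frac\pi2\sqrt{n/2}}$ |
| Any shape, any feedback | $e^{-\frac\pi2\sqrt n}$ | $1$ |

State-dependent metrics with the constraint tightening of [1] fall under the first row. Changing only the row or only the column leaves a root-exponential loss. The results are asymptotic in $n$.

#### Outline

Section 2 recalls the scheme and defines the margins. Section 3 derives the bounds and discusses them. Section 4 gives example designs with a constant margin, and Section 5 concludes. The appendix constructs the metrics that attain the bounds.

#### Notation

We write $\mathbb I_{[a,b]}$ for the integers from $a$ to $b$, $\langle A\rangle=A+A^\top$, and $\|x\|_M=\|M^{1/2}x\|$, where $M^{1/2}$ is the Cholesky factor. The imaginary unit is $\mathrm i$. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. A Hurwitz polynomial is real, has a positive leading coefficient, and has all roots in the open left half-plane. All its coefficients are then positive.

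## 2 Preliminaries

We recall the tube of [1] (Sec. 2.1) and then introduce the benchmark (Sec. 2.2).

### 2.1 Problem setup

The systems in [1] have the form
$$\dot x=f_{\mathrm w}(x,u,\theta,d)=f(x)+B(x)u+G(x,u)\theta+E(x)d,\tag{1}$$
with $f_{\mathrm w}$ continuously differentiable, $\theta\in\Theta_0$ and $d\in\mathbb D\ni0$. The compact constraint set $\mathbb Z$ is described by inequalities $h_l(x,u)\le0$.

**Assumption 1.** There are a smooth, uniformly bounded and uniformly positive definite $M(x)$, a continuous $K(x)$ and a rate $\rho>0$ such that, on $\mathbb Z\times\Theta_0\times\mathbb D$,
$$\dot M+\langle MA_{\rm cl}\rangle\preceq-2\rho M,\qquad A_{\rm cl}=\partial_xf_{\mathrm w}+\partial_uf_{\mathrm w}K.\tag{2}$$

Let $V_\delta$ be the Riemannian distance of $M$. The tube is $\{x:V_\delta(x,z)\le\delta\}$, where $\dot z=f_{\mathrm w}(z,v,\bar\theta,0)$ for a nominal parameter $\bar\theta\in\Theta_0$. For scalar $\theta$, the MPC problem at the initial time imposes $V_\delta(x(0),z(0))\le\delta(0)$ and
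$$\dot\delta=-(\rho-L_{\mathbb D})\delta+\max_{\theta\in\Theta_0,\,d\in\mathbb D}\Big\{L_G|\theta-\bar\theta|\,\delta+\|G(z,v)(\theta-\bar\theta)+E(z)d\|_{M(z)}\Big\},\tag{3a}$$
$$h_l(z,v)+c_l\delta\le0.\tag{3b}$$
The constants are $c_l=\mathrm{Lip}(h_l)$, $L_G=\mathrm{Lip}(M^{1/2}G)$ and $L_{\mathbb D}=\max_{d\in\mathbb D}\mathrm{Lip}(M^{1/2}Ed)$, where
$$\mathrm{Lip}(\varphi)=\max_{\mathbb Z}\big\|(\partial_x\varphi+\partial_u\varphi\,K)M^{-1/2}\big\|.\tag{4}$$
We assume the terminal conditions of [1, Sec. 3.4] throughout. They ensure that every feasible solution extends to all $t\ge0$, satisfying (3) and having finite quadratic tracking cost.

### 2.2 Benchmark and uncertainty margins

Let $n\ge2$, write $x=(x_0,\dots,x_{n-1})$ and set $x_n:=u$. We consider
$$\dot x_{j-1}=(1+\sigma_j\theta)x_j+d_j,\qquad\sigma_j=\cos\tfrac{(n-j)\pi}2,\qquad j\in\mathbb I_{[1,n]}.\tag{5}$$
Thus $(\sigma_n,\sigma_{n-1},\dots)=(1,0,-1,0,1,\dots)$. The setpoint is the origin. The constraints form a box,
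$$\pm x_k-b_k\le0,\qquad b_k>0,\qquad k\in\mathbb I_{[0,n]},\tag{6}$$
and $c_k$ denotes the tightening constant for $x_k$. For an uncertainty level $\eta\in(0,1)$, we distinguish two cases.

- **Case P:** $\Theta_0=[-\eta,\eta]$ and $\mathbb D=\{0\}$.
- **Case D:** $\Theta_0=\{0\}$ and $\mathbb D=\{d:|d_j|\le\eta b_j,\ j\in\mathbb I_{[1,n]}\}$.

Let $E_j$ be the unit vector along which $d_j$ enters. For a linear feedback $u=Kx$, define the rows $C_k$ by $C_kx=x_k$, so that $C_n=K$. The nominal closed-loop matrix is $A_K=\sum_{j=1}^nE_jC_j$.

The next definition collects what a tube with dynamics $\dot\delta=-\rho\delta+w$ certifies, whatever its shape and feedback.

**Definition 2.** In Case D, a *linear tube certificate* consists of a function $V:\mathbb R^n\to\mathbb R_{\ge0}$ and positive numbers $\rho,w,c_0,\dots,c_n$ with the following properties.

(a) From every initial state $\xi$ near the origin, some input yields an undisturbed trajectory with $|x_k(t)|\le c_ke^{-\rho t}V(\xi)$ for all $t\ge0$ and $k\in\mathbb I_{[0,n]}$.

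(b) $\limsup_{\epsilon\downarrow0}V(\epsilon d)/\epsilon\le w$ for all $d\in\mathbb D$.

(c) $c_kw/\rho\le b_k$ for all $k\in\mathbb I_{[0,n]}$.

Here (a) expresses contraction, (b) bounds the effect of the disturbance on $V$, and (c) requires the stationary tube to fit into the box.

**Definition 3.** Each margin below is the supremum of all $\eta\in(0,1)$ for which the stated object exists for *some* box (6).

- $\eta_n^{\rm par}$: in Case P, a CCM satisfying Assumption 1 and $\eta L_G\le\rho$.
- $\eta_n^{\rm lin}$: in Case D, a linear tube certificate.
- $\eta_n^{\rm ell}$: in Case D, a linear feedback and a robustly invariant ellipsoid, centered at the origin, on which (6) holds.

The first two margins decide whether the scheme of [1] can be started.

**Proposition 4.** *Suppose Assumption 1 holds.*

*(a) In Case P, if $\eta L_G>\rho$, the MPC problem is infeasible for every $x(0)\ne0$. If $\eta L_G\le\rho$, it is feasible near the origin, given the terminal equality constraint of [1] and a horizon of at least $n$ sampling periods.*

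*(b) In Case D, if the MPC problem is feasible for some initial state, a linear tube certificate exists.*

**Proof.** Extend a feasible solution to all $t\ge0$. By (3b), $c_k\delta(t)\le b_k$, so $\delta$ is bounded. The cost is finite and $\dot z$ is bounded, so $z(t)\to0$.

(a) For every $\bar\theta$, (3a) gives $\dot\delta\ge(\eta L_G-\rho)\delta+\eta\|G(z,v)\|_{M(z)}$. If $\eta L_G>\rho$, boundedness forces $\delta\equiv0$ and $G(z,v)\equiv0$. Hence $z(0)=x(0)$, and $v\equiv0$ because $\sigma_n=1$. Then $z$ is a polynomial in $t$ that tends to zero, so $x(0)=0$.

For the converse, take $\bar\theta=0$, $z(0)=x(0)$ and $\delta(0)=0$. The sampled chain is controllable, so a piecewise constant input steers $z$ to the origin with $z,v,\delta=O(\|x(0)\|)$. At the origin, $\dot\delta=(\eta L_G-\rho)\delta\le0$. All constraints therefore hold for small $x(0)$.

(b) At $(x,u,\theta,d)=0$ we have $\dot x=0$ and thus $\dot M=0$. With $M=M(0)$ and $K=K(0)$, Condition (2) becomes
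$$\langle MA_K\rangle\preceq-2\rho M.\tag{7}$$
Hence $V=\|\cdot\|_{M}$, the input $u=Kx$ and $w=\max_{d\in\mathbb D}\|d\|_M$ satisfy (a) and (b) of Definition 2. Since $z(t)\to0$ and $L_{\mathbb D}\ge0$, (3a) gives $\liminf_{t\to\infty}\delta(t)\ge w/\rho$. This proves (c). ∎

## 3 Limits of scalar tubes

We start with a conservation law for Hurwitz polynomials (Sec. 3.1) and apply it to both cases (Sec. 3.2–3.3). We then state a matching design (Sec. 3.4), prove the main theorem (Sec. 3.5) and discuss it (Sec. 3.6).

### 3.1 A conservation law

The ratio $p(r)/|p(\mathrm ir)|$ measures the cancellation among the terms of a Hurwitz polynomial $p$ at frequency $r$. Pole placement can move this cancellation between frequencies, but cannot change its total.

**Lemma 5.** *Let $p$ be a Hurwitz polynomial of degree $n\ge2$ whose roots have moduli in $[1/4,\Lambda]$. Let $q\in\{1,2\}$ and $\psi\in(0,\pi/2]$. If*
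$$\frac{p(r)}{|p(re^{\mathrm i\psi})|}\le H\min\{1,r^{-1/q}\},\qquad0<r\le4n\Lambda,\tag{8}$$
*then $H\ge e^{\psi\sqrt{n/q}}/(16n)$.*

**Proof.** Let $J(r)$ be the logarithm of the left side of (8). We first show that
$$\int_0^\infty J(r)\frac{\mathrm dr}r=\frac{n\psi^2}2.\tag{9}$$
Consider a factor $s+\lambda$ of $p$, with $\phi=\arg\lambda\in(-\frac\pi2,\frac\pi2)$, and set $t=r/|\lambda|$. Its contribution to $J$ is $\ln|1+te^{-\mathrm i\phi}|-\ln|1+te^{\mathrm i(\psi-\phi)}|$, which is invariant under $t\mapsto1/t$. For $|\beta|<\pi$,
$$\int_0^1\ln|1+te^{\mathrm i\beta}|\frac{\mathrm dt}t=\sum_{m\ge1}(-1)^{m+1}\frac{\cos m\beta}{m^2}=\frac{\pi^2}{12}-\frac{\beta^2}4.$$
The factor thus contributes $\psi^2/2-\psi\phi$ to the integral. The angles $\phi$ sum to zero, which gives (9).

For $|\zeta|\le1/2$ we have $\big|\ln|1+\zeta|\big|\le2|\zeta|$. Hence $J(r)\le16nr$ for $r\le1/(16n)$, and $J(r)\le4n\Lambda/r$ for $r\ge4n\Lambda$. Each of these ranges contributes at most one to (9).

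Let $h=\ln H$. Letting $r\to0$ in (8) shows $h\ge0$. Using (8) on the remaining range yields
$$\frac{n\psi^2}2\le2+h\ln(16n)+\frac{qh^2}2\le\frac q2\big(h+\ln(16n)\big)^2.\qquad∎$$

### 3.2 Parametric uncertainty

The signs $\sigma_j$ are chosen so that the sensitivity of the characteristic polynomial to $\theta$ exposes this cancellation.

**Proposition 6.** *In Case P, suppose Assumption 1 holds and $L_G\le\Gamma\rho$ with $\Gamma\ge1$. Then $\Gamma\ge e^{\frac\pi2\sqrt n}/(700n^4)$.*

**Proof.** Take $M=M(0)$ and $K=K(0)=-(a_0,\dots,a_{n-1})$, and set $a_n=1$. As before, (7) holds. Since $G$ vanishes at the origin, (4) gives $\|M^{1/2}\Delta M^{-1/2}\|\le L_G$ for $\Delta=\sum_j\sigma_jE_jC_j$. Moreover,
$$\det(sI-A_K-\theta\Delta)=\sum_{k=0}^na_ks^k\prod_{j>k}(1+\sigma_j\theta).$$
At $\theta=0$, this polynomial and its derivative with respect to $\theta$ are
$$p(s)=\sum_{k=0}^na_ks^k,\qquad p_1(s)=\sum_{n-k\equiv1,2\ (\mathrm{mod}\ 4)}a_ks^k.$$
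Jacobi's formula gives $p_1/p=-\operatorname{tr}((sI-A_K)^{-1}\Delta)$. By (7), the resolvent has $M$-norm at most $1/(\operatorname{Re}s+\rho)$. We rescale $s$ by $\rho$, keeping $p$ monic. All roots of $p$ then have real part at most $-1$, and
$$\left|\frac{p_1(s)}{p(s)}\right|\le\frac{n\Gamma}{\operatorname{Re}s+1},\qquad\operatorname{Re}s\ge0.\tag{10}$$

**Part I: Size of the roots.** Let $\Lambda$ be the largest root modulus. Since $p$ is a product of linear and quadratic factors with positive coefficients, $a_{n-1}\ge\Lambda$ or $a_{n-2}\ge\Lambda^2$. At $r=n\Lambda$, we obtain $p_1(r)\ge r^n/n^2$ and $p(r)\le(1+1/n)^nr^n\le3r^n$. Inequality (10) gives $\Lambda\le3n^2\Gamma$.

**Part II: Cancellation.** Let $\tilde p=p-2p_1$. Its sign pattern gives
$$\mathrm i^{-n}\tilde p(\mathrm ir)=\sum_{n-k\text{ even}}a_kr^k+\mathrm i\sum_{n-k\text{ odd}}a_kr^k,$$
so $|\tilde p(\mathrm ir)|\ge p(r)/\sqrt2$. Let $\psi=\frac\pi2-\frac1{5n}$. Termwise comparison yields $|\tilde p(re^{\mathrm i\psi})-\tilde p(\mathrm ir)|\le p(r)/5$, and hence $|\tilde p(re^{\mathrm i\psi})|\ge p(r)/2$. Since $\cos\psi\ge1/(6n)$, (10) implies
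$$\frac{p(r)}{|p(re^{\mathrm i\psi})|}\le2+24n^2\Gamma\min\{1,1/r\}.$$
For $r\le4n\Lambda\le12n^3\Gamma$, the right side is at most $36n^3\Gamma\min\{1,1/r\}$. Lemma 5 with $q=1$ gives $\Gamma\ge e^{\psi\sqrt n}/(576n^4)$, and the claim follows. ∎

### 3.3 Additive disturbances

Under nonlinear feedback there is no characteristic polynomial. We construct a substitute from the box.

Consider any undisturbed trajectory of the nominal chain that starts at $E_j$, and let $Y_j$ be the Laplace transform of $x_0$. The transform of $x_k$ is then
$$X^j_k(s)=\begin{cases}s^kY_j(s),&k<j,\\ s^kY_j(s)-s^{k-j},&k\ge j.\end{cases}\tag{11}$$
The next result assumes no relation between the trajectories for different $j$.

**Proposition 7.** *Let $q\in\{1,2\}$, $\Gamma\ge1$ and $\rho,b_0,\dots,b_n>0$. Suppose $Y_1,\dots,Y_n$ are analytic on $\operatorname{Re}s>-\rho$, and the functions (11) satisfy there*
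$$|X_k^j(s)|\le\Gamma\frac{b_k}{b_j}\Big(\frac\rho{\operatorname{Re}s+\rho}\Big)^{1/q},\qquad j\in\mathbb I_{[1,n]},\ k\in\mathbb I_{[0,n]}.\tag{12}$$
*Then $\Gamma\ge e^{\frac\pi2\sqrt{n/q}}/(5000n^3)$.*

**Proof.** Replacing $Y_j(s)$ by $\rho^jY_j(\rho s)$ and $b_k$ by $\rho^{-k}b_k$, we may assume $\rho=1$. Set $\alpha_k=1/b_k$, $\alpha_{n+1}=0$, and
$$\gamma(s)=\Gamma(\operatorname{Re}s+1)^{-1/q},\qquad\mu(r)=\max_{k\in\mathbb I_{[0,n]}}\alpha_kr^k.$$
The function $\mu$ is the maximal term familiar from the Denjoy–Carleman theorem.

**Part I: A partition of unity.** Let $Y_0=1$, $Y_{n+1}=0$ and $S_j=s^jY_j$. For $j\in\mathbb I_{[0,n+1]}$ and $k\in\mathbb I_{[0,n]}$, (12) gives
$$\alpha_k|s|^k|S_j|\le\gamma\alpha_j|s|^j\quad(k<j),\qquad\alpha_k|s|^k|1-S_j|\le\gamma\alpha_j|s|^j\quad(k\ge j).\tag{13}$$
The functions $D_j=S_j-S_{j+1}$, $j\in\mathbb I_{[0,n]}$, sum to one. They satisfy
$$\mu(|s|)\,|D_j(s)|\le(1+\gamma(s))\,|s|^j(\alpha_j+\alpha_{j+1}|s|).\tag{14}$$
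To see this, bound $\alpha_k|s|^k|D_j|$ for each $k$. For $k<j$, use the first inequality in (13) twice. For $k>j$, use the second twice. For $k=j$, write $D_j=1-(1-S_j)-S_{j+1}$ and use each once.

**Part II: A polynomial associated with the box.** Let $\tilde\alpha_0=\mu(1/2)$ and $\tilde\alpha_k=\alpha_k$ for $k\ge1$. The even polynomial $\sum_{k=0}^n\tilde\alpha_k^2(-s^2)^k$ is positive on the imaginary axis. It therefore equals $p(s)p(-s)$ for a Hurwitz polynomial $p$ of degree $n$. For $r>0$ and real $\omega$,
$$\sum_{k=0}^n\alpha_kr^k\le\sqrt{n+1}\,|p(\mathrm ir)|,\qquad|p(\mathrm i\omega)|\le\sqrt{n+1}\,\mu\big(\max\{|\omega|,\tfrac12\}\big).\tag{15}$$

At $s=(2\Gamma)^q-1$ we have $\gamma=1/2$. There, (13) with $k=j$ gives $|S_j|\ge1/2$, and (13) with $k=j-1$ then gives $\alpha_{j-1}\le(2\Gamma)^q\alpha_j$ for $j\in\mathbb I_{[1,n]}$. Consequently $\tilde\alpha_k\le(2\Gamma)^{q(n-k)}\tilde\alpha_n$. By definition, also $\tilde\alpha_k\le2^k\tilde\alpha_0$.

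The leading term of $p(s)p(-s)$ thus dominates the others for $|s|\ge2(2\Gamma)^q$, and the constant term dominates for $|s|\le1/4$. All roots of $p$ have moduli in $[1/4,\Lambda]$ with $\Lambda=8\Gamma^q$.

**Part III: Maximum principle.** Let $\tau=-1/2$ or $\tau\ge1/2$. The function
$$\Psi_j(s)=\frac{p(s-\tau)\,D_j(s)}{s^j\big(\alpha_j+\alpha_{j+1}(s-\tau+|\tau|)\big)}$$
is analytic and of polynomial growth on $\operatorname{Re}s\ge\tau$, because $D_j/s^j=Y_j-sY_{j+1}$.

On the line $\operatorname{Re}s=\tau$, we have $|s|\ge1/2$, and the bracket in the denominator has modulus at least $(\alpha_j+\alpha_{j+1}|s|)/\sqrt2$. By (14) and (15), $|\Psi_j|\le\sqrt{2(n+1)}\,(1+\gamma(\tau))$ on this line. The Phragmén–Lindelöf principle extends the bound to the half-plane. Evaluating at a real $t\ge\max\{0,\tau\}$ and using $\sum_jD_j(t)=1$ yields
$$p(t-\tau)\le\sqrt{2(n+1)}\,(1+\gamma(\tau))\sum_{j=0}^nt^j\big(\alpha_j+\alpha_{j+1}(t-\tau+|\tau|)\big).\tag{16}$$

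**Part IV: Conclusion.** First take $\tau=-1/2$, so that $1+\gamma(\tau)\le3\Gamma$. For $r\ge1/2$, choose $t=r-1/2$. The sum in (16) is then at most $3\sum_j\alpha_jr^j$. For $r<1/2$, choose $t=0$. Then $p(r)\le p(1/2)$, and the sum equals $\alpha_0+\alpha_1\le3\tilde\alpha_0\le3|p(\mathrm ir)|$. With (15) and $n+1\le3n/2$, both cases give
$$p(r)/|p(\mathrm ir)|\le20n\Gamma,\qquad r>0.$$

For $r\ge n$, take $\tau=r/(2n)$ and $t=r$. Since $p$ has positive coefficients, $p(r-\tau)\ge(1-\frac1{2n})^np(r)\ge p(r)/2$. The sum in (16) is at most $2\sum_j\alpha_jr^j$, so
$$p(r)/|p(\mathrm ir)|\le9n\big(1+2n\Gamma r^{-1/q}\big),\qquad r\ge n.$$

For $r\le4n\Lambda$ we have $1\le32n\Gamma r^{-1/q}$. Hence (8) holds with $\psi=\pi/2$ and $H=306n^2\Gamma$, and Lemma 5 gives the claim. ∎

### 3.4 A matching design

Lemma 5 is nearly tight when the density of the poles decreases linearly in the logarithm of the frequency. This leads to the following designs, which are constructed in the appendix.

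**Proposition 8.** *Let $\rho=1/(2n)$. For each of the following statements, there are constant matrices $M\succ0$ and $K$ and a box (6) for which it holds.*

*(a) Inequality (7) holds, $c_k\le b_k$ for all $k$, and $b_j\|E_j\|_M\lesssim n^{3/2}e^{\frac\pi2\sqrt n}$ for all $j$.*

*(b) We have $c_k\lesssim n\,e^{\frac\pi2\sqrt{n/2}}\,b_k$ for all $k$, and along $\dot x=A_Kx+d$,*
$$\tfrac{\mathrm d}{\mathrm dt}\|x\|_M^2\le-2\rho\|x\|_M^2+\textstyle\sum_jd_j^2/b_j^2.$$

### 3.5 Main result

**Theorem 9.** *For the chain (5) with $n\ge2$, the margins of Definition 3 satisfy*
$$n^{-7/2}\lesssim\eta_n^{\rm par}\,e^{\frac\pi2\sqrt n}\lesssim n^4,$$
$$n^{-7/2}\lesssim\eta_n^{\rm lin}\,e^{\frac\pi2\sqrt n}\lesssim n^3,$$
$$n^{-2}\lesssim\eta_n^{\rm ell}\,e^{\frac\pi2\sqrt{n/2}}\lesssim n^3.$$
*The lower bounds are attained by constant metrics and linear feedbacks.*

**Proof.** **Part I: Upper bounds on $\eta_n^{\rm par}$ and $\eta_n^{\rm lin}$.** The first follows from Proposition 6 with $\Gamma=1/\eta$.

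Given a linear tube certificate, choose a small $\epsilon>0$ with $V(\epsilon\eta b_jE_j)\le2\epsilon w$. Take the trajectory from $\epsilon\eta b_jE_j$ in Definition 2(a) and divide it by $\epsilon\eta b_j$. The plant is linear, so this gives a trajectory from $E_j$ with
$$|x_k(t)|\le\frac2\eta\,\frac{b_k}{b_j}\,\rho e^{-\rho t}.$$
Its Laplace transform satisfies (12) with $q=1$ and $\Gamma=2/\eta$. Proposition 7 gives the bound.

**Part II: Upper bound on $\eta_n^{\rm ell}$.** Let $\{\|x\|_M\le1\}$ be robustly invariant under $u=Kx$, with $|C_kx|\le b_k\|x\|_M$. Put $Q=-\frac12\langle MA_K\rangle$ and $\ell_j(x)=\eta b_jE_j^\top Mx$. The vector field cannot point outward on the boundary, so by homogeneity
$$x^\top Qx\ge\|x\|_M\,|\ell_j(x)|\qquad\text{for all }x\text{ and }j.$$
In particular, $Q\succ0$. Let $2\rho$ be the minimum of $x^\top Qx$ on $\|x\|_M=1$, attained at $x^\star$.

Suppose $x^\top Qx=2\rho$. One of the vectors $y=x^\star\pm x$ has $\|y\|_M\ge1$, and it satisfies $y^\top Qy\le8\rho$. Hence $|\ell_j(x)|\le|\ell_j(y)|+|\ell_j(x^\star)|\le10\rho$. By scaling, $\ell_j(x)^2\le50\rho\,x^\top Qx$ for all $x$.

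For $\operatorname{Re}s>-\rho$, let $X=\eta b_j(sI-A_K)^{-1}E_j$ and $N=X^*QX\ge2\rho\|X\|_M^2$. The real part of $X^*M(sI-A_K)X$ is
$$\operatorname{Re}s\,\|X\|_M^2+N=\ell_j(\operatorname{Re}X)\le\sqrt{50\rho N}.$$
Therefore $(\operatorname{Re}s+\rho)\|X\|_M^2\le\sqrt{50\rho N}-N/2\le25\rho$. Since $C_kX=\eta b_jX_k^j$, Condition (12) holds with $q=2$ and $\Gamma=5/\eta$. Proposition 7 gives the bound.

**Part III: Lower bounds.** Take the design of Proposition 8(a), and let $S=\sum_jb_j\|E_j\|_M\lesssim n^{5/2}e^{\frac\pi2\sqrt n}$.

In Case D, $w=\max_{d\in\mathbb D}\|d\|_M\le\eta S$. Hence $V=\|\cdot\|_M$ gives a linear tube certificate for $\eta\le\rho/S$. Here $L_{\mathbb D}=0$, so $z=0$, $v=0$, $\delta=w/\rho$ also satisfies (3).

In Case P, $L_G\le\sum_jc_j\|E_j\|_M\le S$. For $\eta\le\rho/(2S)$, Assumption 1 therefore holds with the rate $\rho/2\ge\eta L_G$.

For the design of Proposition 8(b), the ellipsoid $\|x\|_M\le n\eta$ is robustly invariant, because $2\rho(n\eta)^2=n\eta^2$. It satisfies (6) if $n\eta c_k\le b_k$ for all $k$. This gives the last bound. ∎

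### 3.6 Discussion

*Origin of the exponent*: Poles of similar size make the loop sensitive to small relative errors. Separating them removes this sensitivity. However, a scalar tube lets every error decay at the slowest rate, so it overestimates errors in the fast states. For an uncertainty level $e^{-h}$, the admissible cancellation forms a triangle of height $h$ and base $qh$ in logarithmic coordinates. By (9), its area must be about $n\pi^2/8$.

*Distance vs. energy*: A robust CCM [6] certifies $\frac{\mathrm d}{\mathrm dt}\|\xi\|_M^2\le-\lambda\|\xi\|_M^2+d^\top Dd$ along the differential dynamics, where we allow a matrix weight $D$ as in [7]. Evaluating $M$ and $K$ at the origin gives an invariant ellipsoid with the same radius as the tube. Such tubes, tightened with the constants $c_k$, are therefore limited by $\eta_n^{\rm ell}$ at the setpoint. Proposition 8(b) attains this limit up to polynomial factors. After optimizing both designs, energy propagation thus increases the margin by the factor $\exp\big(\frac\pi2(1-2^{-1/2})\sqrt n+O(\ln n)\big)$.

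*Nonlinear systems and adaptation*: For CCMs, the upper bounds use only the linearization at the origin. They remain valid if terms of second order in $(x,u)$ are added to (5). The parameter updates of [1] do not help, since the first MPC problem must be feasible before any data are available.

*Limitations*: We have not optimized the polynomial factors. With our constants, the upper bounds fall below one only when $n$ is in the hundreds, so they do not quantify the conservatism in the quadrotor example of [1]. For state-dependent metrics, we rely on the tightening (3b) for the constraints as written in (6). Exact containment tests for geodesic balls are not covered.

## 4 Example designs with a constant margin

The following designs show that the plant is not responsible for the limits in Theorem 9.

#### Tube dynamics without Lipschitz constants

Assumption 1 already provides contraction for the true parameter and disturbance. The nominal trajectory can therefore be treated as the perturbed one. This is the standard robustness argument of contraction theory [13] with the two roles exchanged. It applies to every system (1), with $\theta$ of any dimension.

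**Proposition 10.** *Suppose Assumption 1 holds. Let $\gamma:[0,1]\to\mathbb R^n$ be a minimizing geodesic from $z$ to $x$, and let $\gamma^{\rm u}(\tau)=v+\int_0^\tau K(\gamma)\gamma'$. Suppose $(\gamma,\gamma^{\rm u})$ stays in $\mathbb Z$. For $\theta,\bar\theta\in\Theta_0$ and $d\in\mathbb D$, let $\dot x=f_{\mathrm w}(x,\gamma^{\rm u}(1),\theta,d)$ and $\dot z=f_{\mathrm w}(z,v,\bar\theta,0)$. Then the upper right derivative of $V_\delta$ satisfies*
$$D^+V_\delta(x,z)\le-\rho V_\delta(x,z)+\|G(z,v)(\theta-\bar\theta)+E(z)d\|_{M(z)}.\tag{17}$$

**Proof.** The curve $\gamma+\epsilon f_{\mathrm w}(\gamma,\gamma^{\rm u},\theta,d)$ has the tangent $(I+\epsilon A_{\rm cl})\gamma'$. By (2), its length is at most $(1-\rho\epsilon)V_\delta(x,z)+o(\epsilon)$. It ends at $x+\epsilon\dot x$ and starts at $z+\epsilon\dot z+\epsilon\big(G(z,v)(\theta-\bar\theta)+E(z)d\big)$. Join $z+\epsilon\dot z$ to this starting point by a straight segment, and let $\epsilon\downarrow0$. ∎

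The containment and recursive feasibility proofs in [1] use the tube dynamics only through such an inequality and through monotonicity in the parameter set. One may therefore set $L_G=L_{\mathbb D}=0$ in (3a).

#### Separated time scales

Both parts of the next result use backstepping. The existence of the metric in (a) is classical, cf. [14].

**Proposition 11.** *Let $n\ge2$ and $\eta\in(0,1)$.*

*(a) In Case P, Assumption 1 holds with constant $M$ and $K$. With $L_G=0$ in (3a), the terminal equality constraint and a horizon of at least $n$ sampling periods, the MPC problem is feasible near the origin for every box.*

*(b) In Case D, there are a box, a linear feedback and a robustly invariant parallelotope on which (6) holds.*

**Proof.** (a) All gains in (5) lie in $[1-\eta,1+\eta]$. Let $\xi=(x_0,\dots,x_{m-1})$. Suppose that $x_m=K\xi$ gives $\frac{\mathrm d}{\mathrm dt}\|\xi\|_P^2\le-\|\xi\|^2$ for all such gains, with $P\succ0$. This is clearly possible for $m=1$. Set $\zeta=x_m-K\xi$ and $x_{m+1}=-\beta\zeta$. Then
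$$\tfrac{\mathrm d}{\mathrm dt}\big(\|\xi\|_P^2+\zeta^2\big)\le-\|\xi\|^2+c\|\xi\||\zeta|+\big(c-2\beta(1-\eta)\big)\zeta^2,$$
with $c$ independent of $\beta$. The right side is negative definite for large $\beta$, so induction gives $M$ and $K$. Feasibility follows as in Proposition 4(a).

(b) Let $\epsilon=(1-\eta)/3$, $\beta_j=(2/\epsilon^2)^j$, $r_0=b_0=1$ and $\zeta_0=x_0$. For $j\in\mathbb I_{[1,n]}$, define
$$m_j=\beta_jr_{j-1},\qquad r_j=\epsilon m_j,\qquad b_j=(1+\epsilon)m_j,\qquad\zeta_j=x_j+\beta_j\zeta_{j-1}.$$
Choose the feedback that makes $\zeta_n=0$. The constraints (6) hold on the parallelotope $\{|\zeta_k|\le r_k,\ k<n\}$. The dynamics are
$$\dot\zeta_{j-1}=-\beta_j\zeta_{j-1}+\big[\zeta_j+d_j+\beta_{j-1}\dot\zeta_{j-2}\big],$$
where the last term is absent for $j=1$.

We claim that the bracket has modulus less than $m_j$ on the parallelotope. If this holds for $j-1$, then $\beta_{j-1}|\dot\zeta_{j-2}|\le2\beta_{j-1}m_{j-1}=\epsilon m_j$. The bracket is thus bounded by $(2\epsilon+\eta(1+\epsilon))m_j<m_j$. The same bound holds for $j=1$. Hence the vector field points inward on every facet. ∎

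## 5 Conclusion

We have determined the sharp root-exponential rates at which the uncertainty margins of distance-based and energy-based CCM tubes decay on an integrator chain. The parametric limit can be removed without additional computation. The disturbance limit holds for every metric and feedback under the tightening (3b), but a polytopic tube with an exact invariance test avoids it. The exact polynomial factors, and the margin of tubes with a fixed number of scalings, remain open.

## A Appendix

We prove Proposition 8, using $q=1$ for (a) and $q=2$ for (b). Let $g=\frac\pi2\sqrt{n/q}$.

**Proof.** **Part I: Poles.** The density $\nu(y)=\frac8{\pi^2}(g-y/q)$ on $[0,qg]$ has mass $n$. Define $y_l$ by $\int_0^{y_l}\nu=l$, and set $\lambda_l=e^{y_l}\in[1,e^{qg}]$. Let
$$p(s)=\prod_{l=1}^n(s+\lambda_l)=\sum_{k=0}^na_ks^k,\qquad K=-(a_0,\dots,a_{n-1}).$$
For $\omega=e^y$, we have
$$\ln\frac{p(\omega)}{|p(\mathrm i\omega)|}=\sum_l\chi(y-y_l),\qquad\chi(y)=\tfrac12\ln(1+\operatorname{sech}y).$$
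The function $\chi$ has total variation $\ln2$ and satisfies $0\le\chi(y)\le e^{-|y|}$. Its integral is $\pi^2/8$, by the computation for a single factor in the proof of Lemma 5.

The counting function of the $y_l$ differs from the primitive of $\nu$ by at most one. Integration by parts therefore bounds the sum by $\ln2+(\chi*\nu)(y)$. The function $\bar\nu(y)=\max\{0,\min\{g,g-y/q\}\}$ is 1-Lipschitz, and $\nu\le\frac8{\pi^2}\bar\nu$. Hence $\chi*\nu\le\bar\nu+16/\pi^2$, and
$$p(\omega)/|p(\mathrm i\omega)|\lesssim e^{\bar\nu(\ln\omega)}.$$

From now on, let $s=-\rho+\mathrm i\omega$ with $\omega\in\mathbb R$, and define
$$\Phi(s)=\frac{p(|s|)-|s|^n}{|p(s)|}.$$
Since $\lambda_l\ge1$, we have $|p(s)|\ge(1-\rho)^n|p(\mathrm i\omega)|$ and $p(|s|)\le(1+\rho)^np(|\omega|)$. Also $1-|s|^n/p(|s|)\le\sum_l\lambda_l/|s|$. With $\rho=1/(2n)$, this gives
$$\Phi(s)\lesssim e^{\bar\nu(\ln|\omega|)}\min\{1,ne^{qg}/|s|\}.$$
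Splitting at $|\omega|=1$ and $|\omega|=e^{qg}$, we obtain
$$|s|\Phi(s)\lesssim ne^g\quad(q=1),\qquad\int_{\mathbb R}\Phi^2\,\mathrm d\omega\lesssim ne^{2g}\quad(q=2).\tag{A.1}$$

**Part II: Responses.** Let $x^j(t)=e^{A_Kt}E_j$. The transforms (11) satisfy
$$p(s)X_k^j(s)=\begin{cases}\sum_{m\ge j}a_ms^{m+k-j},&k<j,\\-\sum_{m<j}a_ms^{m+k-j},&k\ge j.\end{cases}$$
In both sums, $j$ lies between $k$ and $m$, and the exponents are distinct elements of $\mathbb I_{[0,n-1]}$. The roots of $p$ are real, so its coefficients are log-concave by Newton's inequalities. Hence $a_ka_m\le a_ja_{m+k-j}$, and
$$a_k|X_k^j(s)|\le a_j\Phi(s).\tag{A.2}$$

**Part III: Statement (a).** For $x(t)=e^{A_Kt}\xi$ and $x_n=Kx$, define
$$\|\xi\|_M^2=\sum_{k=0}^na_k^2\int_0^\infty e^{2\rho t}\dot x_k(t)^2\,\mathrm dt.$$
This form is finite since $\rho<1$, and positive definite since $A_K$ is invertible. Shifting the integral gives $\|x(t)\|_M\le e^{-\rho t}\|\xi\|_M$, which implies (7). For $k\ge1$,
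$$x_k(0)^2=-2\int_0^\infty\dot x_{k-1}\dot x_k\,\mathrm dt\le\frac{\|\xi\|_M^2}{a_{k-1}a_k}.$$
Thus $c_k\le b_k$ holds with $b_k=(a_{k-1}a_k)^{-1/2}$ for $k\ge1$ and $b_0=c_0$.

It remains to bound $\|E_j\|_M$. The transform $Z_k^j$ of $\dot x_k^j$ has the two representations
$$Z_k^j=sX_k^j-x_k^j(0)=X_k^{j-1}-a_{j-1}X_k^n.$$
The second follows from $A_KE_j=E_{j-1}-a_{j-1}E_n$, with $E_0=0$ and $X_k^0=0$.

We have $a_k|x_k^j(0)|\le a_{j-1}$, and log-concavity gives $a_{j-1}/a_j\le a_{n-1}\le ne^g$. Applying (A.1) and (A.2) to both representations yields
$$a_k|Z_k^j(s)|\lesssim ne^g\min\{a_j,\ a_{j-1}/|\omega|\}.$$
The square of the minimum has the integral $4a_{j-1}a_j=4/b_j^2$. Parseval's identity and summation over $k$ give $\|E_j\|_M^2\lesssim n^3e^{2g}/b_j^2$.

**Part IV: Statement (b).** Set $b_k=1/a_k$ and $M=W^{-1}$, where
$$W=\sum_{j=1}^nb_j^2\int_0^\infty e^{2\rho t}x^j(t)x^j(t)^\top\,\mathrm dt\succ0.$$
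This Gramian satisfies $\langle A_KW\rangle+2\rho W+\sum_jb_j^2E_jE_j^\top=0$. Along $\dot x=A_Kx+d$, we therefore have
$$\tfrac{\mathrm d}{\mathrm dt}\|x\|_M^2=-2\rho\|x\|_M^2+\sum_j\big(2d_jE_j^\top Mx-b_j^2(E_j^\top Mx)^2\big)\le-2\rho\|x\|_M^2+\sum_j\frac{d_j^2}{b_j^2}.$$
Finally, Parseval's identity, (A.2) and (A.1) give
$$c_k^2=C_kWC_k^\top\le\frac{nb_k^2}{2\pi}\int_{\mathbb R}\Phi^2\,\mathrm d\omega\lesssim n^2e^{2g}b_k^2.\qquad∎$$
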